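# Upper-Tail Optimality of the Collision Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collision estimator approximates the collision probability $Q$ of a source by the fraction of equal pairs among $n$ iid samples. Its upper tail can be heavy. We show that every estimator of comparable accuracy inherits this tail.

Let $\sigma^2$ be the usual variance proxy, and suppose that an estimator has median at least $Q-K\sigma$ under every source on a finite alphabet. Then, at every source, it overshoots by $(1-\eta)\epsilon$ at least as often as the collision estimator overshoots by $\epsilon$, provided $\epsilon\ge C_{K,\eta}(\sigma+n^{-2})$. No constant is lost in the probability or in its exponent. The proof rests on an exact maximum principle for collision tests.

We also show where this optimality ends. An estimator tuned to one confidence level can have purely sub-Gaussian error at that level. The analogous optimality statements for lower tails and for triple collisions are false.

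**Keywords:** Collision Estimation, Lower Bounds, Uniformity Testing, Stochastic Localization

## 1 Introduction

### 1.1 Collision Estimation

A *source* is a distribution $p$ on $[m]$. Given $X_1,\dots,X_n\sim^{iid}p$ with $n\ge2$, the collision probability and its standard estimator are
$$Q(p)\triangleq\sum_xp_x^2,\qquad \tilde Q\triangleq\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(X_i=X_j).$$
We drop the argument $p$ when it is clear. Skorski [17] gave the bound
$$\Pr[|\tilde Q-Q|>\epsilon]\le O(1)\exp\big(-\Omega(\min(\epsilon^2/v^2,\ \epsilon/b,\ n\sqrt\epsilon))\big),\tag{1}$$
where $v^2\triangleq Q/n^2+\sum_xp_x^3/n$ and $b\triangleq\max_xp_x/n$. He concluded that $\tilde Q$ reaches high confidence without the median trick.

We ask how much could be gained by boosting, by trimming, or by any other way of processing the sample.

### 1.2 Our Contribution

Besides $v$ we use a smaller proxy, which stays tight near the uniform source:
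$$w^2\triangleq\frac{Q}{n^2}+\frac{\zeta}{n}=v^2-\frac{Q^2}{n},\qquad \zeta\triangleq\sum_xp_x(p_x-Q)^2=\sum_xp_x^3-Q^2 .$$
Throughout, $\sigma$ is a fixed choice of either $v$ or $w$. Estimators and tests may be randomized.

**Definition 1 (Accurate Estimators).** Let $K\ge1$. An estimator $T$ is *$K$-accurate* if $\Pr_q[T\ge Q(q)-K\sigma(q)]\ge\frac12$ for every source $q$ on $[m]$.

The condition is one-sided and concerns only the median. It holds for $\tilde Q$ with $K=2$. It also holds for any estimator whose mean squared error is always at most $K^2\sigma^2/2$.

**Theorem 2 (Optimality of the Upper Tail).** There is an absolute constant $C$ with the following property. If $T$ is $K$-accurate and $0<\eta<1$, then for every source $p$
$$\Pr_p[T\ge Q+(1-\eta)\epsilon]\ \ge\ \Pr_p[\tilde Q\ge Q+\epsilon]$$
whenever
$$\epsilon\ge C\left(\frac{K^2}{\eta^2}\,\sigma(p)+\frac{K^4}{\eta^4n^2}\right).\tag{2}$$

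**Remark 3 (Scope).** No relation between $m$ and $n$ is assumed, and $T$ may be designed with $p$ in mind. The constant $K$ only decides where the comparison starts. Beyond that point, every upper-tail bound for $T$ transfers to $\tilde Q$, at the price of the factor $1-\eta$ in the deviation.

The theorem comes from a statement with no error terms. Let $\mathcal S_u\triangleq\{q:Q(q)=u\}$, which we call a *sphere*. A *test* is a function $\phi:[m]^n\to[0,1]$.

**Theorem 4 (Maximum Principle).** Let $\phi$ be a test, let $u<1$ and let $s\in\mathbb R$. If
$$\mathbf E_q\phi\ge\Pr_q[\tilde Q\ge s]$$
holds for all $q\in\mathcal S_u$, then it holds for all $q$ with $Q(q)\le u$.

One way around Theorem 2 is to let $K$ grow with the desired confidence. At a prescribed confidence level, this removes the last two terms of (1).

**Theorem 5 (Sub-Gaussian Error at One Level).** For every $0<\delta<1$ there is a polynomial-time estimator $T_\delta$ such that, for every source,
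$$\Pr[T_\delta>Q+4v]\le\delta/2,\qquad \Pr\big[T_\delta<Q-28\,v\sqrt{\log(4/\delta)}\big]\le\delta/2 .$$

**Corollary 6 (Value of Knowing the Level).** Let $p$ be uniform on $m=n^2$ symbols. Let $j$ be an integer with $C'K^2\le j\le n$, where $C'$ is a large absolute constant, and put $\delta=n^{-2j}$. Every $K$-accurate estimator errs by at least $j^2/(8n^2)$ with probability greater than $\delta$. In contrast, $T_\delta$ errs by $O(\sqrt{j\log n}/n^2)$ with probability at least $1-\delta$.

Moreover, for $\sigma=v$, the factor $K^4$ in (2) cannot be replaced by a smaller power of $K$.

**Remark 7 (Lower Tails).** Theorem 2 has no mirror image. The estimator $\max(\tilde Q,1/m)$ is never further from $Q$ than $\tilde Q$ is, and it never undershoots at the uniform source. Yet for $n=m$ we have $\tilde Q=0$ with positive probability there, and $\epsilon=1/m$ satisfies (2) for large $m$.

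Nor is Theorem 2 a general property of collision counts. Let $F_j\triangleq\sum_xp_x^j$, and let $\tilde F_j$ be the fraction of $j$-subsets of the sample whose members all coincide. The analogue of $v^2$ for triples is $v_3^2\triangleq F_3/n^3+F_4/n^2+F_5/n$.

**Proposition 8 (Triple Collisions Can Be Beaten).** There are an absolute constant $K$ and estimators $T$, one for each $m=n\ge4$, with $\Pr_q[|T-F_3(q)|\le Kv_3(q)]\ge\frac12$ for all $q$ and with the following property. For every fixed $z>0$ and all large $n$, the uniform source satisfies
$$\Pr[T\ge F_3+0.99\,\epsilon]<\Pr[\tilde F_3\ge F_3+\epsilon],\qquad\epsilon=zv_3 .$$

#### 1.2.1 Related Work

The closest optimality results concern worst-case sample size, up to constant factors. Diakonikolas, Gouleakis, Peebles and Price [4] showed that collision testers are optimal in this sense at constant confidence. Skórski [18] recently proved minimax optimality of birthday estimators for Rényi entropy, jointly in the alphabet size, integer order, accuracy and confidence. His lower bounds use a specific family with a hidden spike. For pair collisions, Theorem 2 compares the tail probabilities themselves, and it does so at every source.

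Bahadur [1] bounded the tails of consistent estimators by a change of measure. Together with Sanov's theorem, his argument gives a version of Theorem 2 for exponential rates, when $p$ and $\epsilon$ are fixed and $n\to\infty$. That limit excludes the sublinear regime, where collision counting is mainly used. For $m=2$, Theorem 4 follows from classical sign-change arguments [12]. We know of no earlier version for larger alphabets.

Huang and Meyn [10] and Gupta and Price [7] study testing in total variation, where collision counting is suboptimal at high confidence. Gupta and Price repair it with a Huber statistic. There is no conflict with our results, whose alternatives are separated in $\ell_2$. The role of a single overloaded bin, which we use in Corollary 6, is known from this line of work.

The distinction between estimators that know $\delta$ and those that do not was studied for means by Devroye, Lerasle, Lugosi and Oliveira [3]. Our estimator $T_\delta$ is inspired by the deletion method of Janson and Ruciński [11], and we analyze it with Talagrand's inequality [19].

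#### 1.2.2 Outline of Techniques

**Letting a Diffusion Choose the Prior.** Lower bounds usually start from a guessed family of hard sources. Here the right family changes with $p$, $n$ and $\epsilon$, so we do not guess. We perturb $\log p$ by a Brownian motion and stop on reaching $\mathcal S_u$. This is a form of Eldan's stochastic localization [6], viewed as in El Alaoui and Montanari [5]. The quadratic correction in Girsanov's formula turns out to be an affine function of $\tilde Q$. The law of the sample under $p$ thus becomes a mixture of laws from the sphere, each reweighted by a decreasing function of $\tilde Q$.

**Single Crossing.** The difference between any test and a collision test changes sign at most once as $\tilde Q$ grows. A decreasing reweighting therefore keeps its expectation nonnegative, as in the argument of Karlin and Rubin [13]. This gives Theorem 4.

**Discarding Distant Sources.** Parts of the sphere may have much larger variance than $p$, and accuracy says little there. We show that a linear statistic detects those parts and that its false alarms are negligible.

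### 1.3 Applications

#### 1.3.1 Application to Boosting

Split the sample into $k$ equal batches of size at least $2$, with collision estimators $\tilde Q_1,\dots,\tilde Q_k$. Far in the upper tail, the pooled estimator competes even with their minimum, and hence with their median.

**Corollary 9 (Pooling versus Repetition).** Let $0<\eta<1$ and $\epsilon\ge 81C\big(k^3w/\eta^2+k^6/(\eta^4n^2)\big)$. Then
$$\Pr[\tilde Q\ge Q+\epsilon]\le\Pr[\tilde Q_1\ge Q+(1-\eta)\epsilon]^k .$$

#### 1.3.2 Application to Uniformity Testing

Let $U_m$ be the uniform source, and put $\Delta(q)\triangleq m\|q-U_m\|_2^2=mQ(q)-1$.

**Corollary 10 (Optimal False Alarms).** Let $m\ge3$, $0<\epsilon\le1$, $0<\beta,\eta<1$ and $n\ge16\sqrt m/(\beta\eta^2\epsilon)$. Suppose that a tester rejects every $q$ with $\Delta(q)=\epsilon$ with probability at least $\beta$. Then the collision tester that rejects when $m\tilde Q-1\ge(1+\eta)\epsilon$

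- (a) rejects each $p$ with $\Delta(p)\le\epsilon$ at most as often as the given tester does, and
- (b) rejects each $q$ with $\Delta(q)\ge\frac{1+\eta}{1-\eta}\epsilon$ with probability at least $1-\beta$.

#### 1.3.3 Application to Rényi Entropy Estimation

Let $H(p)\triangleq-\log Q(p)$ and $\tilde H\triangleq-\log\tilde Q$. An assessment procedure that catches weak sources will sometimes fail strong ones. The collision estimator does so least often, up to a small shift of the threshold.

**Corollary 11 (Entropy Assessment).** Let $t>0$, $0<\eta\le1$ and $n\ge8e^{t/2}/\eta^2$. Suppose that a procedure flags every source of entropy $H=t$ with probability at least $\frac12$. Then it flags each source $p$ with $H(p)\ge t$ with probability at least $\Pr_p[\tilde H\le t-\eta]$.

### 1.4 Organization

Section 2 lists the standard facts we need. Section 3 derives the applications. Section 4 proves Theorems 4 and 2. Section 5 contains the constructions, and Section 6 concludes.

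## 2 Preliminaries

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The histogram of the sample is $S_x\triangleq\sum_i\mathbb I(X_i=x)$, so that
$$\|S\|^2=n+n(n-1)\tilde Q.\tag{3}$$

### 2.1 Moments and Limits of Collision Counts

**Proposition 12 (Variance [8]).** The estimators $\tilde Q$ and $\tilde F_j$ are unbiased, and Hoeffding's variance formula gives
$$\mathbf{Var}[\tilde Q]=\frac{4(n-2)\zeta+2Q(1-Q)}{n(n-1)}\le4w^2\le4v^2,\qquad \mathbf{Var}[\tilde F_j]\le O_j(1)\sum_{r=1}^j\frac{F_{2j-r}}{n^r}.$$

**Proposition 13 (Multinomial Central Limit Theorem [9, 15]).** Let the source be uniform, with $m=n\to\infty$. Let $f$ be a polynomial of degree at least $2$, and let $N\sim\mathsf{Poisson}(1)$. Then $n^{-1/2}(\sum_xf(S_x)-n\mathbf Ef(N))$ converges in law to a centered Gaussian with variance $\mathbf{Var}[f(N)]-\mathbf{Cov}[f(N),N]^2$.

**Note.** Suppose that $\mathbf Ef(\mathsf{Poisson}(1+a))=\sum_jc_ja^j$. Then the $c_j$ are the coefficients of $f$ in the monic Charlier polynomials, which are orthogonal with squared norms $j!$. The limiting variance is therefore $\sum_{j\ge2}j!\,c_j^2$.

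### 2.2 Concentration Inequalities

**Proposition 14 (Cantelli and Bernstein [2]).** For $t>0$ we have $\Pr[Z-\mathbf EZ\ge t]\le\mathbf{Var}[Z]/(\mathbf{Var}[Z]+t^2)$. If $\xi_i\le c$ are iid and centered with variance $\nu$, where $c>0$, then
$$\Pr\Big[\frac1n\sum_i\xi_i\ge t\Big]\le\exp\Big(-\frac{nt^2}{2\nu+2ct/3}\Big).$$

Call $\mathbf x\in[m]^n$ *$t$-close* to a set $G\subseteq[m]^n$ if for every $\alpha\in[0,\infty)^n$ some $\mathbf y\in G$ satisfies $\sum_{i:x_i\ne y_i}\alpha_i\le t\|\alpha\|$.

**Proposition 15 (Convex Distance Inequality [19]).** If $\mathbf X$ has independent coordinates, then
$$\Pr[\mathbf X\in G]\cdot\Pr[\mathbf X\text{ is not $t$-close to }G]\le e^{-t^2/4}.$$

### 2.3 Change of Drift

Let $W^a$ be the law of a Brownian motion $(Y_t)$ in $\mathbb R^m$ that starts at $0$ and has identity covariance and constant drift $a$.

**Proposition 16 (Girsanov's Formula at a Stopping Time).** For every stopping time $\tau$,
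$$W^a[\tau<\infty]=\mathbf E_{W^0}\big[\mathbb I(\tau<\infty)\,e^{\langle a,Y_\tau\rangle-\tau\|a\|^2/2}\big].$$

This is Girsanov's theorem [14, Section 3.5], [16, Chapter VIII], applied to the event $\{\tau\le t\}$ with optional stopping, followed by letting $t\to\infty$.

## 3 Applications

*Proof of Corollary 9.* Take $\sigma=w$ and $T=\min_j\tilde Q_j$. Each batch estimator has variance at most $4k^2w^2$. By Chebyshev's inequality and a union bound, $\Pr[T<Q-Kw]\le4k^3/K^2$ under every source. So $T$ is $3k^{3/2}$-accurate. Now apply Theorem 2 and use the independence of the batches. ∎

*Proof of Corollary 10.* Let $\Delta(q)=\alpha\epsilon$ with $\alpha\ge1$, and put $R=n\epsilon/\sqrt m\ge16/(\beta\eta^2)$. Then $Q(q)\le2\alpha/m$ and
$$\zeta(q)\le\sum_xq_x(q_x-1/m)^2\le\sqrt{2\alpha/m}\cdot\alpha\epsilon/m .$$
By Proposition 12,
$$\mathbf{Var}_q[m\tilde Q]\le\epsilon^2\big(8\alpha/R^2+4\sqrt2\,\alpha^{3/2}/R\big)\le16\Delta(q)^2/R\le\beta\eta^2\Delta(q)^2 .$$
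Hence $\Pr_q[|m\tilde Q-1-\Delta(q)|\ge\eta\Delta(q)]\le\beta$, which gives (b).

For $\alpha=1$, the same bound shows that the collision tester rejects with probability at most $\beta$ on $\mathcal S_u$, where $u=(1+\epsilon)/m<1$. Theorem 4 now gives (a). ∎

*Proof of Corollary 11.* Put $u=e^{-t}$, so that $n\sqrt u\ge8/\eta^2$. On $\mathcal S_u$ we have
$$\mathbf{Var}[\tilde Q]\le4(u/n^2+u^{3/2}/n)\le\eta^2u^2 .$$
Cantelli's inequality gives $\Pr_q[\tilde Q\ge e^\eta u]\le\frac12$ for all $q\in\mathcal S_u$. Apply Theorem 4 with $s=e^\eta u$. ∎

## 4 Proof of Main Result

### 4.1 A Source as a Tilted Mixture over a Sphere

**Lemma 17 (Representation).** Let $Q(p)\le u<1$. There is a nonnegative measure $\pi$ on $\mathcal S_u\times[0,\infty)$ such that, for every $\mathbf x\in[m]^n$,
$$\Pr_p[\mathbf x]=\int\Pr_q[\mathbf x]\,e^{-\theta\tilde Q(\mathbf x)}\,d\pi(q,\theta).$$

*Proof.* For a continuous path $(Y_t)$ in $\mathbb R^m$ with $Y_0=0$, define
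$$Z_t=\sum_xp_xe^{Y_{t,x}},\qquad q^t_x=\frac{p_xe^{Y_{t,x}}}{Z_t},\qquad\tau=\inf\{t\ge0:Q(q^t)=u\}.$$

We first show that $W^a[\tau<\infty]=1$ for every drift $a$. Choose $R$ with $(1+me^{-R})^{-2}>u$. For distinct $x,y$ in the support of $p$, the variable $\log(q^t_x/q^t_y)$ is Gaussian with variance $2t$. Whatever its mean, it lies in $[-R,R]$ with probability at most $R/\sqrt t$.

So with probability tending to one as $t\to\infty$, none of these log-ratios lies in $[-R,R]$. In that case $\max_xq^t_x\ge(1+me^{-R})^{-1}$, and hence $Q(q^t)>u$. Since $Q(q^0)\le u$, continuity gives $\tau\le t$. This proves the claim.

Now fix $\mathbf x$, with histogram $S$. Proposition 16 with $a=S$ gives
$$1=\mathbf E_{W^0}\big[\mathbb I(\tau<\infty)\,e^{\langle S,Y_\tau\rangle-\tau\|S\|^2/2}\big].$$
Multiply both sides by $\Pr_p[\mathbf x]=\prod_xp_x^{S_x}$. Using $\Pr_p[\mathbf x]\,e^{\langle S,Y_\tau\rangle}=Z_\tau^n\Pr_{q^\tau}[\mathbf x]$ and (3), we obtain
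$$\Pr_p[\mathbf x]=\mathbf E_{W^0}\Big[\mathbb I(\tau<\infty)\,Z_\tau^ne^{-n\tau/2}\cdot\Pr_{q^\tau}[\mathbf x]\,e^{-\tau\binom n2\tilde Q(\mathbf x)}\Big].$$
Let $\pi$ be the image of the measure $\mathbb I(\tau<\infty)Z_\tau^ne^{-n\tau/2}\,dW^0$ under the map $Y\mapsto(q^\tau,\tau\binom n2)$. This measure does not depend on $\mathbf x$. ∎

### 4.2 Utilizing Single Crossing

*Proof of Theorem 4.* Put $g=\phi-\mathbb I(\tilde Q\ge s)$. Then $g\le0$ where $\tilde Q\ge s$, and $g\ge0$ elsewhere. Hence $g\,e^{-\theta\tilde Q}\ge g\,e^{-\theta s}$ pointwise for every $\theta\ge0$. For $q\in\mathcal S_u$, the hypothesis gives
$$\mathbf E_q[g\,e^{-\theta\tilde Q}]\ge e^{-\theta s}\,\mathbf E_qg\ge0 .$$
Let $Q(p)\le u$. Multiply the identity of Lemma 17 by $g(\mathbf x)$ and sum over the finitely many $\mathbf x$. This yields $\mathbf E_pg=\int\mathbf E_q[g\,e^{-\theta\tilde Q}]\,d\pi(q,\theta)\ge0$. ∎

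### 4.3 Bounding Variance on the Sphere

From now on $p$ is fixed, and $Q$ and $\zeta$ without an argument refer to $p$. Let $h>0$ with $u\triangleq Q+h<1$, and put
$$\rho\triangleq\sigma(p)+\frac{\sqrt h}{n},\qquad\Lambda\triangleq\frac1n\sum_ip_{X_i}-Q .$$
Note that $\sqrt u/n\le\rho$.

For a source $q$, write $D\triangleq\|q-p\|^2$ and $\ell\triangleq\mathbf E_q\Lambda=\sum_xq_x(p_x-Q)$. Expanding $D$ gives
$$Q(q)-Q=2\ell+D.\tag{4}$$
On $\mathcal S_u$ we therefore have $\ell=(h-D)/2$. Points of the sphere that are far from $p$ make $\Lambda$ strongly negative on average.

**Lemma 18 (Variance versus Distance).** If $\rho\le h$, then every $q\in\mathcal S_u$ satisfies
$$\sigma(q)^2\le6\rho(h+D),\qquad\mathbf{Var}_q[\Lambda]\le2\rho(h+D).$$

*Proof.* Let $V=\sum_xq_x(p_x-Q)^2$. Since $(p_x-Q)^2=p_x(p_x-Q)-Q(p_x-Q)$ and $\sum_xp_x^2(p_x-Q)=\zeta$, we have
$$V=\zeta+\sum_xp_x(q_x-p_x)(p_x-Q)-Q\ell .$$
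Each of $p_x$, $q_x$ and $Q$ is at most $\sqrt u$. By the AM–GM inequality, the middle sum is at most $\zeta/2+\sqrt u\,D/2$. Also $-\ell\le D/2$. Hence $V\le\frac32\zeta+\sqrt u\,D$, and
$$\mathbf{Var}_q[\Lambda]\le V/n\le\tfrac32\rho^2+\rho D\le2\rho(h+D).$$

Next, $\zeta(q)$ is the variance of $q_X$ for $X\sim q$, so
$$\zeta(q)\le\sum_xq_x(q_x-Q)^2\le2V+2\sqrt u\,D\le3\zeta+4\sqrt u\,D .$$
Let $\kappa=1$ if $\sigma=v$, and $\kappa=0$ if $\sigma=w$. Using $u^2\le2Q^2+2h^2$ and $h/n\le\rho$, we get
$$\sigma(q)^2=\frac u{n^2}+\frac{\zeta(q)+\kappa u^2}{n}\le\rho^2+\frac{3\zeta+2\kappa Q^2}{n}+4\rho D+2\rho h\le4\rho^2+2\rho h+4\rho D .$$
The claim follows from $\rho\le h$. ∎

### 4.4 One Nearby Source

**Lemma 19 (A Cheap Change of Measure).** There is $q\in\mathcal S_u$, supported within the support of $p$, with $D\le h$ and
$$\chi^2(q\|p)\triangleq\sum_{x:p_x>0}\frac{(q_x-p_x)^2}{p_x}\le\frac{2h^2}{\zeta+Qh}.$$

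*Proof.* Suppose first that $\zeta\ge Qh$. For $0\le a\le h/\zeta\le1/Q$, the formula $q_x=p_x(1+a(p_x-Q))$ defines a source with $\ell=a\zeta$. By (4) we have $Q(q)-Q\ge2a\zeta$, so some such $a$ gives $Q(q)=u$. For that value, $\chi^2(q\|p)=a^2\zeta\le h^2/\zeta$.

Suppose now that $\zeta<Qh$. Let $y$ be a most likely symbol, so that $p_y\ge Q$, and let $e_y$ be the point mass at $y$. Choose $a\in[0,1]$ such that $q=(1-a)p+ae_y$ lies in $\mathcal S_u$. Then $\ell=a(p_y-Q)\ge0$, and (4) gives
$$h=2a(p_y-Q)+a^2(1-2p_y+Q)\ge a^2(1-Q).$$
Therefore $\chi^2(q\|p)=a^2(1-p_y)/p_y\le a^2(1-Q)/Q\le h/Q$.

In both cases $\chi^2(q\|p)\le h^2/\max(\zeta,Qh)$. Also $\ell\ge0$, so $D\le h$ by (4). ∎

### 4.5 Assembling the Comparison

*Proof of Theorem 2.* We may assume $Q+\epsilon\le1$, since otherwise the right-hand side is zero. Put $r=\eta\epsilon/2$ and $h=\epsilon-r$. Then $h\ge\epsilon/2$, $r\ge\eta h/2$ and $u=Q+h<1$. For $C$ large enough, (2) implies
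$$\frac\rho h=\frac{\sigma(p)}h+\frac1{n\sqrt h}\le\frac{\eta^2}{20000K^2}.\tag{5}$$
Define the events
$$A=\{T\ge u-r\},\qquad B=\{\Lambda\le-10h\}.$$
We must show that $\Pr_p[A]\ge\Pr_p[\tilde Q\ge u+r]$.

Let $\phi$ be the test $\max(\frac12\mathbb I_A,\mathbb I_B)$, averaged over the internal randomness of $T$. We claim that
$$\mathbf E_q\phi\ge\Pr_q[\tilde Q\ge u+r]\qquad\text{for all }q\in\mathcal S_u.\tag{6}$$

*Near sources: $D\le50h$.* By Lemma 18 and (5), $\sigma(q)^2\le306\rho h\le r^2/(16K^2)$. Accuracy of $T$ then gives
$$\Pr_q[A]\ge\tfrac12,\tag{7}$$
so $\mathbf E_q\phi\ge\frac14$. Chebyshev's inequality gives $\Pr_q[\tilde Q\ge u+r]\le4\sigma(q)^2/r^2\le\frac14$.

*Distant sources: $D>50h$.* Here $\mathbf E_q\Lambda=(h-D)/2\le-10h-D/4$. By Lemma 18 and Proposition 12, $\mathbf{Var}_q[\Lambda]\le4\rho D$ and $\mathbf{Var}_q[\tilde Q]\le48\rho D$. Two uses of Cantelli's inequality give
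$$\Pr_q[B]\ge\frac a{1+a},\qquad\Pr_q[\tilde Q\ge u+r]\le\frac{a'}{1+a'},\qquad\text{where }a=\frac D{64\rho},\quad a'=\frac{48\rho D}{r^2}.$$
By (5) we have $\rho\le r/10^4$, so $a'\le a$. This completes the proof of (6).

Theorem 4 carries (6) from the sphere to $p$:
$$\Pr_p[\tilde Q\ge u+r]\le\mathbf E_p\phi\le\tfrac12\Pr_p[A]+\Pr_p[B].\tag{8}$$

*Absorbing the last term.* Put $J=nh^2/(\zeta+Qh)$. Since $\zeta/n\le\rho^2$ and $Q/n\le\rho$, inequality (5) gives $J\ge1$. Under $p$, the variables $Q-p_{X_i}$ are centered, are at most $Q$, and have variance $\zeta$. By Bernstein's inequality,
$$\Pr_p[B]\le\exp\Big(-\frac{100nh^2}{2\zeta+20Qh/3}\Big)\le e^{-15J}.$$
The source $q$ of Lemma 19 is a near source. By (7) and the Cauchy–Schwarz inequality,
$$\tfrac14\le\Pr_q[A]^2\le\Pr_p[A]\,(1+\chi^2(q\|p))^n\le\Pr_p[A]\,e^{2J}.$$
Hence $\Pr_p[B]\le4e^{-13J}\Pr_p[A]\le\frac12\Pr_p[A]$. Substituting this into (8) finishes the proof. ∎

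## 5 Constructions

### 5.1 An Estimator Tuned to One Level

For a sample $\mathbf x$ and a set $I\subseteq[n]$, define a vector $d^{\mathbf x}(I)\in\mathbb R^n$ as follows. For $i\in I$, its $i$-th entry is the number of $j\in I\setminus\{i\}$ with $x_j=x_i$. Its other entries are zero.

Let $c^{\mathbf x}(I)=\sum_id_i^{\mathbf x}(I)$ be the number of ordered collisions inside $I$. Deleting an index $i$ destroys at most $2d^{\mathbf x}_i(I)$ of them, so for every $L\subseteq[n]$
$$c^{\mathbf x}(I\cap L)\ge c^{\mathbf x}(I)-2\sum_{i\notin L}d_i^{\mathbf x}(I).\tag{9}$$
With $M=n(n-1)$ and $t=2\sqrt{\log(4/\delta)}$, define
$$T_\delta(\mathbf x)\triangleq\frac1M\max_{I\subseteq[n]}\big(c^{\mathbf x}(I)-2t\|d^{\mathbf x}(I)\|\big).$$

*Proof of Theorem 5.* Suppose that $I$ keeps $k_x$ copies of each symbol $x$. The objective depends only on the integers $\sum_xk_x(k_x-1)\le n^2$ and $\sum_xk_x(k_x-1)^2\le n^3$. Dynamic programming over the observed symbols lists all attainable pairs in polynomial time.

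Given $X_i$, the entry $d_i([n])$ is $\mathsf{Binom}(n-1,p_{X_i})$. Therefore
$$\mathbf E\|d([n])\|^2=M\big(Q+(n-2)F_3\big)\le2M^2v^2 .$$
Let $G$ be the set of samples with $|\tilde Q-Q|\le4v$ and $\|d([n])\|\le3Mv$. By the inequalities of Chebyshev and Markov, $\Pr[G]\ge1-\frac14-\frac29>\frac12$.

*Upper deviation.* Let $\mathbf x$ be $t$-close to $G$ and fix $I$. Take the point $\mathbf y\in G$ supplied by the weights $d^{\mathbf x}(I)$, and let $L=\{i:x_i=y_i\}$. By (9),
$$c^{\mathbf x}(I)-2t\|d^{\mathbf x}(I)\|\le c^{\mathbf x}(I\cap L)=c^{\mathbf y}(I\cap L)\le M(Q+4v).$$
As $I$ was arbitrary, $T_\delta(\mathbf x)\le Q+4v$. By Proposition 15, the remaining samples have probability at most $2e^{-t^2/4}=\delta/2$.

*Lower deviation.* Let $G'=\{T_\delta<Q-(4+12t)v\}$. Suppose that some $\mathbf x\in G$ is $t$-close to $G'$. Take the point $\mathbf y\in G'$ supplied by the weights $d=d^{\mathbf x}([n])$, and again let $L=\{i:x_i=y_i\}$. Then $\|d^{\mathbf y}(L)\|\le\|d\|$, and (9) gives $c^{\mathbf y}(L)\ge c^{\mathbf x}([n])-2t\|d\|$. Hence
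$$T_\delta(\mathbf y)\ge\tilde Q(\mathbf x)-4t\|d\|/M\ge Q-(4+12t)v,$$
which contradicts $\mathbf y\in G'$.

So no point of $G$ is $t$-close to $G'$, and Proposition 15 gives $\Pr[G']\le2e^{-t^2/4}=\delta/2$. Finally, $4+12t\le28\sqrt{\log(4/\delta)}$. ∎

*Proof of Corollary 6.* Here $Q=n^{-2}$ and $\sigma\le v\le2n^{-2}$. The first $j$ samples coincide with probability $m^{1-j}>\delta$. In that case $\tilde Q\ge j(j-1)/n^2\ge Q+\epsilon$, where $\epsilon=j^2/(4n^2)$. Condition (2) holds with $\eta=\frac12$ when $j\ge C'K^2$. The first two claims now follow from Theorems 2 and 5.

For the last claim take $j=n$ large, so that $\epsilon=\frac14$. By Theorem 5, $T_\delta$ is $K$-accurate with $K=O(\sqrt{n\log n})$, and
$$\Pr[T_\delta\ge Q+\tfrac18]\le\delta/2<\Pr[\tilde Q\ge Q+\tfrac14].$$
So the conclusion of Theorem 2 fails at $\epsilon=\frac14$ and $\eta=\frac12$. Yet $K^2v+K^c/n^2\to0$ for every $c<4$. ∎

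### 5.2 Improving on Triple Collisions

*Proof of Proposition 8.* Write $\lambda_x=nq_x$ and
$$\Gamma(q)=\tfrac18\sum_x(\lambda_x-1)^2(\lambda_x-2)^2\ge0 .$$
Expand $\Gamma$ in the power sums $\sum_x\lambda_x^j$. Those with $j\le1$ equal $n$. Replacing the others by $n^j\tilde F_j$ gives an unbiased estimator $\tilde\Gamma$. Define
$$T=\tilde F_3+n^{-3}\min(0,\tilde\Gamma).$$

*Accuracy.* By Proposition 12, $\mathbf{Var}_q[\tilde\Gamma]=O(n+\sum_x\lambda_x^7)$. The terms with $\lambda_x<4$ contribute $O(n)$. The other terms contribute at most $(\sum_{\lambda_x\ge4}\lambda_x^4)^{7/4}\le(128\Gamma)^{7/4}$. So with probability at least $\frac34$,
$$\tilde\Gamma\ge\Gamma-O(\sqrt n+\Gamma^{7/8})\ge-O(\sqrt n).$$
On this event $|T-\tilde F_3|=O(n^{-5/2})=O(v_3(q))$, because $F_3(q)\ge n^{-2}$. Also $|\tilde F_3-F_3(q)|=O(v_3(q))$ with probability at least $\frac34$. A union bound gives the required accuracy.

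*Tails at the uniform source.* Here $v_3=\sqrt3\,n^{-5/2}$. The variable $n^j\tilde F_j$ differs from $\sum_xS_x(S_x-1)\cdots(S_x-j+1)$ by a term that is bounded in probability. So Proposition 13 applies to both $n^3\tilde F_3$ and $n^3\tilde F_3+\tilde\Gamma$. The corresponding polynomials $\sum_jc_ja^j$ are
$$(1+a)^3\qquad\text{and}\qquad(1+a)^3+\tfrac18a^2(a-1)^2=1+3a+\tfrac{25}8a^2+\tfrac34a^3+\tfrac18a^4 .$$
Both statistics are centered at $n=n^3F_3$. Their limiting variances are $24$ and $745/32$, respectively.

Let $\bar\Phi$ be the standard Gaussian tail. Since $T\le\tilde F_3+n^{-3}\tilde\Gamma$ and $745/32<0.99^2\cdot24$,
$$\limsup_n\Pr[T\ge F_3+0.99\epsilon]\le\bar\Phi\Big(\frac{0.99\sqrt3\,z}{\sqrt{745/32}}\Big)<\bar\Phi\Big(\frac{\sqrt3\,z}{\sqrt{24}}\Big)=\lim_n\Pr[\tilde F_3\ge F_3+\epsilon].\qquad∎$$

## 6 Conclusion

In the range (2), no $K$-accurate estimator has a lighter upper tail than the collision estimator at any source, apart from a factor $1-\eta$ in the deviation. Purely sub-Gaussian error is attainable at any one prescribed confidence level, but in general not at all levels by a single estimator. The sharp comparison fails for triple collisions, and we leave open whether some other estimator is optimal there in the same sense.
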